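# String Variables on Restricted Graph Databases: A Trichotomy for Classes Closed under Butterfly Minors and Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjunctive xregex path queries (CXRPQs) extend conjunctive regular path queries by string variables, and they can be PSpace-hard in data-complexity. Their known tractable fragments restrict the query. We restrict the database instead, and we classify all classes of directed graphs that are closed under butterfly minors and subdivision. If such a class omits a member of each of three explicit families, then every fixed CXRPQ can be evaluated on it in NL. Otherwise, the hardest fixed queries are NP-complete or PSpace-complete, depending on the cyclomatic numbers of the strongly connected components that one path can visit. In particular, every fixed CXRPQ is in NP if all components have cyclomatic number at most two, while cyclomatic number three permits PSpace-hardness. As a tool, we prove that automata with a fixed number of word-labelled transitions have transition monoids of polynomial size.

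## 1 Introduction

A graph database is a directed graph with labelled arcs, and most languages for querying such data are built around conjunctive regular path queries (CRPQs). These ask for nodes that are connected by paths with labels from given regular languages. They cannot compare the labels of two paths.

Schmid [15] added such comparisons by means of string variables, the backreferences of practical regular expressions. In the resulting *conjunctive xregex path queries* (CXRPQs), the expression $\mathsf x\{\gamma\}$ stores the word matched by $\gamma$, and each reference $\mathsf x$ repeats this word. For example,

$$\alpha_0 \;=\; {\vdash}\; \mathsf x\{(\mathtt a\vee \mathtt b)^*\}\,(\#\,\mathsf x)^*\;{\dashv}$$

asks for a path that consists of any number of equally labelled sections. If the database is a series of finite automata joined by $\#$-arcs, then $\alpha_0$ tests whether they accept a common word. Thus, a fixed query can be PSpace-hard. In [15], the data-complexity is brought down to NL either by forbidding variables under stars or by bounding the length of the stored words.

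### 1.1 Main Goal of this Work

The hardness of $\alpha_0$ also depends on the database, which has to contain many complicated automata in series. This leads to the following question.

> *On which graph databases can every CXRPQ be evaluated efficiently?*

For CRPQs, and for their extension by regular relations [4], the question does not arise, since their data-complexity is in NL on all databases. For CXRPQs, the usual structural restrictions do not help: we shall see hard instances that are planar and have treewidth two.

### 1.2 Shapes of Graph Databases

The *shape* of a database is the directed multigraph obtained by forgetting the labels. A class of graphs is *admissible* if it is closed under butterfly minors, a standard notion of minor for directed graphs [8], and under subdivision of arcs. The second condition means that an arc may carry a word instead of a single symbol.

Three families of graphs are the obstacles to tractability.

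- The *flower* $F_k$ is a single node with $k$ loops.
- The *double path* $DP_k$ is a directed path of length $k$ in which every arc is doubled.
- The *looped path* $LP_k$ is a directed path on $k$ nodes with a loop at every node.

The *rank* of a strongly connected graph $S=(V,E)$ is its cyclomatic number $\mathrm{rk}(S)=|E|-|V|+1$. The *excess* of a path is the sum of $\max\{0,\mathrm{rk}(S)-2\}$ over the strongly connected components $S$ that it meets. The excess of a graph is the largest excess of one of its paths.

Let $\mathrm{Eval}(q,\mathcal G)$ denote the evaluation problem for the fixed query $q$ on databases with shape in $\mathcal G$.

**Theorem 1.** *Every admissible class $\mathcal G$ falls under exactly one of the following cases.*

1. *$\mathcal G$ omits some flower, some double path and some looped path. Then $\mathrm{Eval}(q,\mathcal G)$ is in NL for every CXRPQ $q$.*
2. *$\mathcal G$ has bounded excess and contains all double paths or all looped paths. Then $\mathrm{Eval}(q,\mathcal G)$ is in NP for every $q$, and NP-complete for some Boolean single-edge query $q$.*
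3. *$\mathcal G$ has unbounded excess. Then $\mathrm{Eval}(q,\mathcal G)$ is in PSpace for every $q$, and PSpace-complete for some Boolean single-edge query $q$.*

Some examples are as follows.

| Databases | Hardest fixed CXRPQs |
|---|---|
| oriented forests plus at most $r$ arcs, for fixed $r$ | in NL |
| acyclic graphs | NP-complete |
| all components have rank at most 2 | NP-complete |
| all components have rank at most 3 | PSpace-complete |

### 1.3 Earlier Work on Path Queries and Automata

Complexity classifications of path queries usually concern the query, as for simple-path semantics [3] and for extended CRPQs [6]. We are not aware of an earlier classification of databases for CXRPQs.

The closest results concern intersection non-emptiness for finite automata, which corresponds to the single query $\alpha_0$. This problem is PSpace-complete [10]. It is NP-complete for finite languages [14] and for some other subregular classes [1]. Fernau, Hoffmann and Wehar [5] obtain membership in NP for sparse languages, using automata whose non-trivial components are cycles. Our NP upper bound allows components of rank two, and hence languages of exponential growth. It also holds for every CXRPQ, including those with nested variable definitions.

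Kao, Shallit and Xu [9] study the state complexity of $\{u_1,\dots,u_k\}^*$. They prove a polynomial bound for $k=2$ and a superpolynomial lower bound for growing $k$. Theorem 3 below gives a polynomial bound for every fixed $k$. Other conditions for polynomial determinisation are studied in [2].

### 1.4 Technical Contributions

The NL upper bound (Section 4) rests on the fact that a database with boundedly many word-labelled arcs has a transition monoid of polynomial size. The starting point is the classical use of the critical factorisation theorem to bound the number of disjoint interpretations of a word [11, Chapter 8].

For the NP upper bound (Section 5), we show that a component of rank two has only polynomially many non-synchronising words of each length. It follows that shortest matches have small straight-line programs. The idea of compressing shortest solutions comes from Plandowski and Rytter's work on word equations [13].

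For the PSpace lower bound (Section 6), we show that *every* strongly connected graph of rank three can be labelled so that it stores one bit and passes it on. A series of such graphs is then a shift register, and the query supplies the feedback. As in [17], bits are encoded by residues modulo primes. A structural lemma (Section 3) shows that these arguments cover all admissible classes.

## 2 Preliminaries

We write $w[i]$ for the $i$th symbol of a word $w$ and $w[i..j]$ for a factor. A *straight-line program* (SLP) is a context-free grammar without recursion that has one rule per nonterminal. Hardness refers to polynomial-time many-one reductions.

### 2.1 Graphs and Graph-Databases

Graphs are finite directed multigraphs, possibly with loops. Paths may repeat nodes, whereas cycles are simple. A *component* is a strongly connected component, and it is *trivial* if it has no arc.

A (butterfly) *minor* is obtained by deleting nodes and arcs and by contracting arcs. An arc may be contracted if it is not a loop and is the only arc leaving its tail or the only arc entering its head. Loops and parallel arcs that arise are kept. In particular, nodes of in-degree and out-degree one can be suppressed.

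A strongly connected graph of rank $\rho$ can be built from any of its nodes by adding $\rho$ ears, and all intermediate graphs are strongly connected. If $\rho\ge1$, then it has at most $\rho-1$ nodes of out-degree greater than one, and likewise for in-degree.

A *database* $\mathcal D$ is a graph whose arcs are labelled by symbols of a fixed alphabet $\Sigma$. Throughout, $n\geq 2$ denotes its total number of nodes and arcs. An arc labelled by a non-empty word stands for a path with new inner nodes. We say that $\mathcal D$ has a *skeleton of size $k$* if it arises in this way from a graph with at most $k$ nodes and at most $k$ arcs. These nodes are the *junctions*, and the subdivided arcs are the *strands*. A component of rank $\rho\ge1$ has a skeleton of size $3\rho$, even if two prescribed nodes must be junctions.

For $w\in\Sigma^*$, let $M_w$ be the set of pairs $(s,t)$ such that $w$ labels a path from $s$ to $t$. Then $M_{uv}=M_uM_v$, and these relations form the *transition monoid* of $\mathcal D$.

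### 2.2 Conjunctive Xregex Path Queries

We recall the definitions from [15]. An *xregex* is a regular expression that may also use references $\mathsf x$ and definitions $\mathsf x\{\gamma\}$. If references and the brackets of definitions are read as symbols, then it describes a regular set of *ref-words*.

A CXRPQ is a graph pattern with output nodes whose edges are labelled by xregex $\alpha_1,\dots,\alpha_m$. Every tuple of ref-words for them must contain at most one definition of each variable. Moreover, the relation "$\mathsf x$ occurs inside a definition of $\mathsf y$" must be acyclic.

A *conjunctive match* is obtained from a tuple of ref-words by replacing each definition and reference by the *image* of the variable, which is the word produced inside its definition. The image is $\varepsilon$ if the ref-words avoid all definitions of the variable, and it is arbitrary if the query has no such definition. An answer is the restriction to the output nodes of a map from the pattern to $\mathcal D$ under which the edges become paths labelled by a conjunctive match.

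In $\mathrm{Eval}(q,\mathcal G)$, we are given a database whose shape is promised to be in $\mathcal G$, and we must decide whether a given tuple is an answer. We identify an xregex with the Boolean query that asks for some path matching it.

The following normal form is all that the upper bounds need. A *system* is a sequence of regular languages $R_j\subseteq(\Sigma\cup\{X_1,\dots,X_{j-1}\})^*$ for $1\le j\le g$. A *solution* is a tuple $(w_1,\dots,w_g)$ with $w_j\in h(R_j)$ for all $j$, where the morphism $h$ fixes $\Sigma$ and maps $X_i$ to $w_i$.

**Lemma 1.** *For every CXRPQ with $m$ edges, there are finitely many systems whose solutions are exactly the tuples that list the variable images of a conjunctive match, followed by its $m$ words.*

*Proof.* Fix an NFA for the ref-words of each $\alpha_i$. A tuple of accepting runs reads each bracket at most once. Hence, there are finitely many possibilities for the sequences of bracket transitions, and each of them yields one system as follows.

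Once these transitions are fixed, the bracket-free pieces of the ref-words range independently over regular languages. For a variable whose brackets occur, concatenate the languages of the pieces directly inside these brackets, inserting the name of each directly nested variable in place of its definition. Do the same for the outermost level of each $\alpha_i$. The remaining variables receive $\{\varepsilon\}$ or $\Sigma^*$, according to the semantics. By acyclicity, the variables can be ordered so that each language mentions only earlier ones. $\square$

To evaluate a query, we guess a system and a map of the pattern nodes that agrees with the given tuple. This yields end nodes $(s_i,t_i)$ for each edge. We then need a solution that is *good*, meaning that $(s_i,t_i)\in M_{w_{g-m+i}}$ for $1\le i\le m$.

The *basic procedure* searches for one. For $j=1,\dots,g$, it guesses a word of $R_j$ symbol by symbol, multiplies the corresponding relations and stores the product as $M_{w_j}$. Finally, it checks the $m$ pairs. It holds only a constant number of relations at any time, which gives the PSpace upper bound of Theorem 1.

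## 3 Unavoidable Minors

We need three more families. The *double cycle* $DC_k$ is a cycle of length $k$ with every arc doubled. The *looped cycle* $LC_k$ is a cycle of length $k$ with an additional loop at every node. For a strongly connected graph $S$ with distinguished nodes $s$ and $t$, the *chain* $S^k$ consists of $k$ copies of $S$ and an arc from the node $t$ of each copy to the node $s$ of the next.

**Lemma 2.** *Let $\mathcal G$ be admissible and let $\rho\ge1$. Suppose that paths in graphs from $\mathcal G$ can meet arbitrarily many components of rank at least $\rho$. Then there is a strongly connected graph $S$ of rank $\rho$, with at most $2\rho$ nodes and with distinguished nodes $s,t$, such that $S^k\in\mathcal G$ for all $k$. For $\rho=1$, it follows that $\mathcal G$ contains all looped paths.*

*Proof.* Let a path meet such components $K_1,\dots,K_\ell$ in this order, and choose $s_1\in K_1$. Given $s_i\in K_i$, grow from it a strongly connected subgraph $S_i$ of rank $\rho$. Then take a shortest path from $S_i$ to $K_{i+1}$, and call its ends $t_i$ and $s_{i+1}$. Put $t_\ell=s_\ell$.

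The inner nodes of this path are reachable from $K_i$, can reach $K_{i+1}$, and lie neither in $S_i$ nor in $K_{i+1}$. They therefore lie in no $S_j$ and on no other connecting path. Delete everything outside the $S_i$ and the connecting paths. Suppress all nodes of in-degree and out-degree one, except for the $s_i$ and $t_i$.

Each $S_i$ now has at most $2\rho$ nodes, so there are finitely many possibilities for $(S_i,s_i,t_i)$. One of them occurs arbitrarily often as $\ell$ grows. Replacing each of the other $S_i$ by a simple path from $s_i$ to $t_i$ and suppressing nodes again yields its chains.

For $\rho=1$, the graph $S$ is a loop or a cycle on the two nodes $s$ and $t$. In the second case, we contract the arc from $s$ to $t$ in every copy. $\square$

**Lemma 3.** *An admissible class $\mathcal G$ of unbounded excess contains all flowers, all double cycles, all looped cycles, or all chains $S^k$ for some $S$ of rank three with at most six nodes.*

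*Proof.* Assume that the first and the last alternative fail. By Lemma 2, paths meet boundedly many components of rank at least three. Hence, $\mathcal G$ contains strongly connected graphs of arbitrarily large rank. Contracting an arc that is the only one leaving its tail preserves strong connectivity and rank. Thus, $\mathcal G$ contains *reduced* graphs with arbitrarily many arcs, where reduced means strongly connected with all out-degrees at least two.

We use the following operation on a strongly connected graph and a non-empty set $U$ of nodes. At each node outside $U$, keep only the first arc of a shortest path to $U$, and contract these arcs. The resulting minor has node set $U$. Each of its nodes keeps its out-degree, and the arcs within $U$ survive. For $|U|=1$, this minor is a flower. Consequently, the out-degrees in strongly connected members of $\mathcal G$ are bounded by some $\Delta$, and reduced members contain arbitrarily long shortest paths $v_0v_1v_2\dots$

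*Claim: Reduced members of $\mathcal G$ contain arbitrarily long cycles.*

Suppose that their cycles have length at most $\kappa$. Choose a cycle through each arc of $v_i\dots v_{i+2\kappa+1}$, and let $U_i$ be the union of these cycles. It is strongly connected and has more than $2\kappa$ arcs. A strongly connected graph of rank at most two is covered by two cycles, so $\mathrm{rk}(U_i)\ge3$.

The nodes of $U_i$ have distance between $i-\kappa$ and $i+3\kappa+1$ from $v_0$. For the multiples $i$ of $5\kappa+2$, these intervals are disjoint. In the subgraph formed by these $U_i$ and the path, a later $U_i$ therefore cannot reach an earlier one. So the path meets arbitrarily many components of rank at least three. This contradiction proves the claim.

Apply the operation to the nodes of a long cycle and delete surplus arcs. We obtain a cycle $1\to2\to\dots\to N\to1$ with one further arc, called a *chord*, leaving each node. A chord from $i$ to $j$ *spans* the closed interval between $i$ and $j$.

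Fix a node $x$, and keep only the chords from $i$ to $j$ with $i<x\le j$. The path $1\to\dots\to x-1$ can then be contracted, since its nodes have in-degree one. So there are at most $\Delta$ such chords. Contracting $x+1\to\dots\to N$ instead shows that at most $\Delta$ chords satisfy $j\le x<i$. Thus, at most $2\Delta+1$ chords span $x$.

It follows that at least $N/(2\Delta+1)$ chords span pairwise disjoint intervals. At least half of them satisfy $i<j$, or at least half satisfy $j\le i$. Keep only that half, and repeatedly contract arcs that are the only ones leaving their tails. The result is a double cycle in the first case and a looped cycle in the second. In both families, smaller members are minors of larger ones. $\square$

Each alternative of Lemma 3 gives all flowers, all double paths or all looped paths. For the chains, this is Lemma 2 with $\rho=1$. Hence, a class in Case 1 of Theorem 1 has bounded excess. Conversely, a class of bounded excess omits a flower. The three cases are therefore exclusive and exhaustive.

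## 4 Databases without Large Flowers, Double Paths and Looped Paths

This section establishes Case 1, together with a bound on the image size.

**Theorem 2.** *Let $\mathcal G$ be admissible and omit some flower, some double path and some looped path. For every CXRPQ $q$, $\mathrm{Eval}(q,\mathcal G)$ is in NL. Moreover, every answer has a match whose variable images have length polynomial in $n$.*

We shall run the basic procedure on a part of the database that has a bounded skeleton. For this to work in logarithmic space, the relations $M_w$ need short descriptions.

### 4.1 Transition Monoids for Bounded Skeletons

Let $\mathcal D$ have a skeleton of size $k\ge1$. A word is *plain* if it is empty or a factor of a power of a factor of a strand label.

**Theorem 3.** *If $\mathcal D$ has a skeleton of size $k$, then every $M_w$ has the form $M_u\,C\,M_{u'}$, where*

- *$u$ and $u'$ are plain words of length at most $n^{2k+3}$, and*
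- *$C$ is the identity, or $C\subseteq B\times B'$ for sets $B,B'$ of at most $3k$ nodes.*

*In particular, the transition monoid has at most $2^{O(k^2)}n^{O(k)}$ elements.*

The same bound applies to the number of states needed to determinise an NFA with such a skeleton. The exponent of $n$ must be linear in $k$, as is shown by $k$ disjoint unary cycles whose lengths are distinct primes of similar size.

We use the critical factorisation theorem [11, Chapter 8]. A number $d\ge1$ is a *local period* of $w$ at $i$ if $w[j]=w[j+d]$ for all $j$ with $i-d<j\le i$ for which both symbols exist. The theorem states that if $|w|\ge2$ and $w$ has smallest period $p$, then there is an $i$ with $0<i<|w|$ at which every local period is at least $p$.

**Lemma 4.** *Suppose that $w$ labels a path and is not plain. Then there are an $i$ with $0<i<|w|$ and a set $B$ of at most $3k$ nodes such that every path labelled $w$ is in $B$ after $i$ steps.*

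*Proof.* We have $|w|\ge2$. Choose $p$ and $i$ as in the critical factorisation theorem, and let $B$ be the set of nodes that paths labelled $w$ visit after $i$ steps. It suffices to show that $B$ contains at most two inner nodes of each strand.

Consider a strand with label $u$, and number its inner nodes $1,\dots,|u|-1$. If $o\in B$, then $w[i+j]=u[o+j]$ for every integer $j$ for which both symbols exist. Let $o<o'$ both be in $B$, and put $d=o'-o$. For $-d<j\le0$, we obtain

$$w[i+j]=u[o'+j]=w[i+j+d]$$

whenever the two symbols of $w$ exist. So $d$ is a local period at $i$, and $d\ge p$.

If $B$ contained three inner nodes of the strand, then the middle one would be at distance at least $p$ from both ends. The part of $w$ at positions $i-p+1,\dots,i+p$ would then be a factor of $u$. This part has length at least $p$, and $w$ is a factor of a power of each of its factors of length $p$. Thus, $w$ would be plain. $\square$

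**Lemma 5.** *For every plain word $w$, there is a plain word $w'$ with $M_{w'}=M_w$ and $|w'|\le n^{2k+3}$.*

*Proof.* Assume that $|w|>2n$. Every primitive word has an unbordered conjugate, namely its Lyndon conjugate. Hence, $w=v'v^ev''$ for an unbordered word $v$ with $|v|\le n$, a suffix $v'$ of $v$ and a prefix $v''$ of $v$, and all words $v'v^{e'}v''$ are plain.

Regard $M_v$ as a graph. We claim that it has at most $2k$ non-trivial components. At most $k$ of them contain a junction. Now let $o<o'$ be inner nodes of one strand that both lie on cycles of $M_v$. The label of the strand between them is a prefix of a power of $v$ and also a suffix of a power of $v$. As $v$ is unbordered, this label is some $v^j$. Reading $v^j$ from $o$ can only lead to $o'$, so every cycle of $M_v$ through $o$ contains $o'$. Each strand therefore contributes at most one component.

A relation $A$ on at most $n$ points satisfies $A^{e+P}=A^e$ for all $e\ge n^2$, where $P$ is the least common multiple of the periods of its non-trivial components (see [16]). Here, the period of a component is the greatest common divisor of its cycle lengths. For $A=M_v$, we have $P\le n^{2k}$. So we can lower $e$ to at most $n^2+n^{2k}$ without changing the relation. $\square$

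*Proof of Theorem 3.* By Lemma 5, we can ignore the lengths of $u$ and $u'$. The statement is clear if $M_w=\emptyset$ or $w$ is plain.

Otherwise, apply Lemma 4 to the shortest prefix of $w$ that is not plain. This gives $w=uw_1$, where $u$ is plain and all paths labelled $w$ are in a set $B$ of at most $3k$ nodes after reading $u$. If $w_1$ is plain, take $u'=w_1$ and let $C$ be the identity on $B$. If not, apply Lemma 4 to the shortest suffix of $w_1$ that is not plain. This gives $w_1=w_2u'$ with $u'$ plain, and a corresponding set $B'$. Take $C=M_{w_2}\cap(B\times B')$.

A plain word is specified by a piece of a strand, a starting offset and a length. This gives the bound on the number of relations. $\square$

### 4.2 Proof of Theorem 2

By Section 3, the components of $\mathcal D$ have bounded rank, and every path meets boundedly many non-trivial ones. For a path $\pi$, let $\mathcal D_\pi$ consist of $\pi$ and the components that it meets. Then $\mathcal D_\pi$ has a skeleton of bounded size. We first show that it can be specified by $O(\log n)$ bits.

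Let $\mathcal D_0$ be the acyclic subgraph induced by the trivial components. Call a path of $\mathcal D_0$ *unique* if no other path of $\mathcal D_0$ has the same ends. From a path of $\mathcal D_0$, repeatedly cut off the shortest prefix that is not unique. Every such piece is a unique path followed by one arc, and the final remainder is unique.

Each piece has a detour, which leaves it and later rejoins it. In a topological order, the inner nodes of the detour lie strictly between the ends of the piece. They therefore avoid all other pieces and detours, and $k$ pieces yield $DP_k$ as a minor. So the number of pieces is bounded.

Hence, $\mathcal D_\pi$ is a union of boundedly many components, arcs and unique paths. We specify a component by one of its nodes and a unique path by its ends. Membership of a node or arc in the specified subgraph reduces to reachability tests and their negations. It is therefore in NL, which is closed under complement.

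The algorithm guesses such a subgraph for each of the $m$ edges of the query. It runs the basic procedure on their disjoint union, taking $s_i$ and $t_i$ in the $i$th subgraph. Relations are stored as triples $(u,C,u')$ as in Theorem 3, using $O(\log n)$ bits. Membership of a pair in $M_uCM_{u'}$ is in NL, since we can follow the two plain words with counters. To multiply two relations, we guess a triple for the product and verify it entry by entry, again using closure under complement.

Every accepting run yields a good solution. Conversely, if a good solution has paths $\pi_1,\dots,\pi_m$, then guessing $\mathcal D_{\pi_1},\dots,\mathcal D_{\pi_m}$ leads to acceptance by Theorem 3.

In such a run, the word from $R_j$ can be chosen so that no pair of an automaton state and a relation repeats. It then has polynomial length. As $g$ is constant, so have all $w_j$. $\square$

## 5 Databases with Bounded Excess

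The upper bound of Case 2 needs no closure assumption.

**Theorem 4.** *If $\mathcal G$ is any class of bounded excess, then $\mathrm{Eval}(q,\mathcal G)$ is in NP for every CXRPQ $q$.*

We first give the matching lower bound. Let

$$\alpha_1 \;=\; {\vdash}\;\mathsf x\{(\#\vee\#\mathtt c)^*\}\,(\diamond\,\mathsf x)^*\;{\dashv}.$$

**Theorem 5.** *If an admissible class $\mathcal G$ contains all double paths or all looped paths, then $\mathrm{Eval}(\alpha_1,\mathcal G)$ is NP-hard.*

*Proof.* We regard the image of $\mathsf x$ as a sequence of *cells*, where $\#$ has value $0$ and $\#\mathtt c$ has value $1$. For double paths, the gadget $[u,v]$ consists of two parallel arcs labelled $u$ and $uv$. For looped paths, it is an arc labelled $u$ followed by a loop labelled $v$. Any series of such gadgets and word-labelled arcs has its shape in $\mathcal G$.

In a match, $W=[\#,\mathtt c]$ reads one arbitrary cell. The gadget $O=[\#,\#]$ reads only zeros, always reads at least one, and can read exactly one or two.

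Take a 3-CNF formula with $\nu$ clauses. Assign position $8+2j$ to its $j$th literal occurrence, and put $J=6\nu+16$. The database is a series of *tests*, separated by $\diamond$-arcs and enclosed by arcs labelled $\vdash$ and $\dashv$. The first test consists of $J$ gadgets, namely $W$ at the literal positions and a $\#$-arc elsewhere. Thus, $\mathsf x$ has $J$ cells, and only literal positions can have value $1$.

For $d\le4$ and a partial map $P$ from $\{9,\dots,J-8\}$ to $\{0,1\}$, the test $T(d,P)$ consists of

1. $d$ copies of $O$,
2. one-cell gadgets numbered $d+1,\dots,J-2d$, where gadget $i$ is an arc for the cell $P(i)$ if this is defined, and is $W$ otherwise,
3. another $d$ copies of $O$.

The copies of $O$ read $3d$ cells in total, so the first $d$ copies read $d+s$ cells for some $0\le s\le d$. All these $s$ are possible, since the first and last eight cells are zero. Hence, $\mathsf x$ passes the test if and only if, for some such $s$, cell $i+s$ has value $P(i)$ whenever $P(i)$ is defined.

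For a clause at positions $i,i+2,i+4$, add the test $T(4,\{i\mapsto1\})$. It says that one of these three cells has value $1$. For complementary literals at positions $i$ and $j$, add $T(1,\{i\mapsto0,\ j-1\mapsto0\})$. As odd cells are zero, it says that cell $i$ or cell $j$ is zero. A match therefore exists if and only if we can select a literal from every clause without selecting a complementary pair. $\square$

For Theorem 4, we find a polynomial-size set of words that synchronise all components of rank at most two. We then show that a shortest match contains few occurrences of these words, and that it is almost periodic between them.

### 5.1 Components of Rank Two

A word $w$ is *doubled* in a component $S$ if it labels two paths in $S$ that are at different nodes at each of the times $0,\dots,|w|$. The next lemma builds on the bounded deciphering delay of two-word codes (cf. [9, Lemma 13]).

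**Lemma 6.** *If $S$ has $\nu$ nodes and rank at most two, then at most $\nu^2$ words of each length are doubled in $S$.*

*Proof.* We show that a doubled word is determined by its length and the start nodes of its two paths. This is clear if all out-degrees are at most one.

Otherwise, one node $b$ has out-degree two and all other nodes have out-degree one. If equally long paths from $b$ always have the same label, then the same holds at every node, and we are done. If not, let $d\ge0$ be maximal such that all paths of length $d$ from $b$ have the same label. Since a path has no choice before it reaches $b$, we have:

(a) Every node determines the next $d$ symbols, and every node other than $b$ determines the next $d+1$ symbols.

So the first arc of a path determines its first $d+1$ symbols. By the maximality of $d$, the two arcs leaving $b$ determine different words. Hence:

(b) Two paths from the same node whose labels share a prefix of length $j\ge d$ share their first $j-d$ arcs.

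Suppose that different words $w,w'$ of equal length are doubled from the same pair of start nodes. Let $j$ be the length of their longest common prefix. By (a), $j\ge d$. By (b), both pairs of paths are at the same two nodes after $j-d$ steps. These two nodes are distinct, so one of them is not $b$. Now (a) gives $w[j+1]=w'[j+1]$, which is a contradiction. $\square$

Fix a database and put $L=n^2$. Let $A$ consist of $\varepsilon$ and all words that are doubled in some component of rank at most two. It contains at most $L$ words of each length. Define

$$Z=\{u\sigma \mid u\in A,\ |u|<L,\ \sigma\in\Sigma,\ u\sigma\notin A\}.$$

Then $|Z|\le|\Sigma|L^2$, and every word of length $L$ outside $A$ has a prefix in $Z$. Within a component of rank at most two, any two paths labelled by the same $z\in Z$ meet at some time. This gives the following property.

$(*)$ If $z\in Z$ labels paths from $s$ to $t$ and from $s'$ to $t'$ within one component of rank at most two, then it labels a path from $s$ to $t'$.

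A position of a word is *active* if an occurrence of a word from $Z$ starts there.

**Lemma 7.** *A non-empty word $w$ with $a$ active positions has an SLP of size $O((a+1)(L+\log|w|))$.*

*Proof.* Removing the active positions leaves at most $a+1$ factors. Let $f$ be one of them with $|f|\ge2L$. All its factors of length $L$ lie in $A$, so there are at most $L$ of them.

We apply the argument of Morse and Hedlund [12]. Let $I=\{1,\dots,|f|-L+1\}$, and let $p(\ell)$ count the distinct factors of length $\ell$ that start in $I$. Since $1=p(0)\le\dots\le p(L)\le L$, some $\ell<L$ satisfies $p(\ell)=p(\ell+1)$. At positions in $I$, the factor of length $\ell$ therefore determines that of length $\ell+1$.

Two positions $i<j\le L+1$ start the same factor of length $\ell$. By induction, $f[i+s]=f[j+s]$ as long as $j+s\in I$. Thus, $f=f_1v^ef_2$ with $|f_1|,|v|,|f_2|\le2L$, and repeated squaring gives the SLP. $\square$

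### 5.2 Proof of Theorem 4

**Lemma 8.** *Fix a system and a constant $\kappa$. Suppose that the ranks of the components of $\mathcal D$ of rank at least three sum to at most $\kappa$. For every solution $(w_j)$, there is a solution $(w'_j)$ such that $M_{w'_j}\supseteq M_{w_j}$ and $w'_j$ has an SLP of size polynomial in $n$, for all $j$.*

*Proof.* Let $\mathcal H$ be the disjoint union of the components of rank at least three. By Theorem 3, its transition monoid has polynomial size. We construct the $w'_j$ in order, ensuring that they have length $2^{O(n^2)}$ and polynomially many active positions. Lemma 7 then applies.

Let $h$ substitute $w'_1,\dots,w'_{j-1}$ for $X_1,\dots,X_{j-1}$, and fix a DFA for $R_j$. Since products of relations are monotone, some $r\in R_j$ satisfies $M_{h(r)}\supseteq M_{w_j}$. Choose a shortest such $r$, and put $w'_j=h(r)$. No two prefixes of $r$ yield both the same state and the same relation. So $|r|=O(2^{n^2})$, which gives the length bound.

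For each pair in $M_{w_j}$, fix a path labelled $w'_j$ between its nodes. A position of $w'_j$ is a *transit* if one of these paths changes component there. There are at most $n^3$ transits. A *zone* is a maximal interval of positions without a transit. At most $Ln^3$ positions start an occurrence of a word from $Z$ that contains a transit, so it remains to count the occurrences inside zones.

Consider such an occurrence, and suppose that it starts in the image of the symbol $r[i]$. Its *type* consists of

1. its zone and the word $z\in Z$,
2. the symbol $r[i]$ and the state of the DFA before reading it,
3. the position of $h(r[i])$ at which the occurrence starts,
4. the relation, in $\mathcal H$, of the part of the zone that precedes the occurrence.

The position in item 3 is an active position of $h(r[i])$ or one of its last $L$ positions. By induction, there are therefore polynomially many types.

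Suppose that two different occurrences have the same type. They start in the images of $r[i]$ and $r[i']$ for some $i<i'$. Delete $r[i..i'-1]$ from $r$. By item 2, the resulting word $r'$ lies in $R_j$. Write the zone as $y_1y_2y_3$, where the occurrences start after $y_1$ and after $y_1y_2$. By items 2 and 3, $h(r')$ is the word obtained from $w'_j$ by deleting $y_2$.

Each fixed path stays in a single component $S$ during the zone. If $\mathrm{rk}(S)\ge3$, then item 4 shows that $y_1y_3$ labels a path with the same ends as this section. If $\mathrm{rk}(S)\le2$, then we reach the same conclusion as follows. We follow the path along $y_1$, use $(*)$ to read $z$ up to the node at the end of the second occurrence, and continue as before. This also works if the two occurrences overlap.

Thus, $M_{h(r')}\supseteq M_{w_j}$, contrary to the choice of $r$. All occurrences inside zones therefore have different types. $\square$

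*Proof of Theorem 4.* Given a good solution, restrict $\mathcal D$ to the components met by its $m$ paths. Since $\rho\le3(\rho-2)$ for $\rho\ge3$, bounded excess implies the hypothesis of Lemma 8 for this subgraph. So there is a good solution with SLPs of polynomial size.

The algorithm guesses these SLPs. It computes the relations $M_{w_j}$ by multiplying along the rules, and it checks the $m$ pairs. It remains to verify $w_j\in h(R_j)$. This is the membership problem for a word given by an SLP and an NFA whose transitions are labelled by SLPs, which is in NP by a theorem of Jeż [7]. $\square$

## 6 Databases with Unbounded Excess

The following result completes the proof of Theorem 1.

**Theorem 6.** *For every admissible class $\mathcal G$ of unbounded excess, there is an xregex $\alpha$ with at most two variables such that $\mathrm{Eval}(\alpha,\mathcal G)$ is PSpace-hard.*

One gadget serves for all four alternatives of Lemma 3.

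### 6.1 Dials

A *$k$-dial* is a graph with $k$ distinguished arcs, called *levers*, that has two properties. After removal of the levers, every node has out-degree one and there is exactly one cycle. Moreover, this cycle contains the tails of all levers. Clearly, $F_{k+1}$, $DC_k$ and $LC_k$ are $k$-dials.

**Lemma 9.** *Every strongly connected graph of rank three is a $2$-dial.*

*Proof.* Either one node $u$ has out-degree three, or two nodes $u,v$ have out-degree two. All other nodes have out-degree one.

In the first case, take any two arcs leaving $u$ as levers. Every node reaches $u$ without them. In the second case, keep the first arc of a shortest path from $u$ to $v$ and the first arc of a shortest path from $v$ to $u$. The other two arcs leaving $u$ and $v$ are the levers. Every node reaches both $u$ and $v$ without them. $\square$

**Lemma 10.** *Let a dial have at most $p$ nodes. Assign to each lever $i$ a symbol $\sigma_i\ne\mathtt c$, called its mark, and residues $\lambda_i,\mu_i$ modulo $p$. We can label each lever $i$ by a word from $\mathtt c^*\sigma_i\mathtt c^*$, and each other arc by a word from $\mathtt c^+$, all of length at most $2p$, such that the following holds. If $\mathtt c^e$ labels a path from just after the mark of $i$ to just before the mark of $j$, then*

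$$e\equiv\mu_i+\lambda_j\pmod p.$$

*For $e\ge4p$, the converse holds as well. An arc that enters the dial from outside can play the role of $i$, with any prescribed $\mu_i$ and with a label that begins with its mark.*

*Proof.* Label all non-lever arcs by $\mathtt c$, but lengthen one arc of the cycle so that the cycle has length $p$. There is then a map $\varphi$ from the nodes to $\mathbb Z/p\mathbb Z$ that increases along each non-lever arc by the length of its label.

Label a lever $i$ from $u$ to $v$ by $\mathtt c^a\sigma_i\mathtt c^b$, where $0\le a,b<p$, $\varphi(u)+a\equiv\lambda_i$ and $b-\varphi(v)\equiv\mu_i$. For an entering arc, take $a=0$. The congruence follows by summing lengths.

Every node reaches the cycle, and the tail of lever $j$ lies on it. So there is a path of length less than $4p$ between the two marks that touches the cycle. Additional rounds of the cycle give all larger lengths in the residue class. $\square$

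### 6.2 Flowers, Double Cycles and Looped Cycles

We start from $\alpha_0$ on arbitrary databases. Given NFAs over $\{\mathtt a,\mathtt b\}$, join the final states of each to the initial state of the next by $\#$-arcs. Add a $\vdash$-arc from a new node to the first initial state, and $\dashv$-arcs from the last final states to a new node. A match exists if and only if the NFAs accept a common word, so $\alpha_0$ is PSpace-hard by [10].

This is the reduction of [15], except that we use separate end symbols. They prevent a match of the Boolean query from starting inside a separator.

**Lemma 11.** *Let an admissible class $\mathcal G$ contain all flowers, all double cycles or all looped cycles. Then $\mathrm{Eval}(\alpha_2,\mathcal G)$ is PSpace-hard, where*

$$\alpha_2=\mathtt d\;\mathsf y\{\mathtt c^*\}\;\mathtt e\;\mathtt c^*\;{\vdash}\,\mathsf y\;\mathsf x\{(\mathtt a\mathsf y\vee\mathtt b\mathsf y)^*\}\,(\#\,\mathsf y\,\mathsf x)^*\;{\dashv}\,\mathsf y .$$

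*Proof.* The part of $\alpha_2$ that begins with $\vdash$ describes the words of $\alpha_0$ with the image of $\mathsf y$ inserted after every symbol.

Let $\mathcal D$ be an instance for $\alpha_0$ with $k$ arcs. Take the $(k+2)$-dial of the available family, put $p=n+2$, and identify the nodes of $\mathcal D$ with distinct residues modulo $p$. For an arc from $u$ to $v$ labelled $\sigma$, use a lever with mark $\sigma$, $\lambda=-u$ and $\mu=v$. The two remaining levers have marks $\mathtt d$ and $\mathtt e$, and $\lambda=\mu=0$. Label the dial according to Lemma 10.

In a match of $\alpha_2$, the marks $\mathtt d$ and $\mathtt e$ force the length of the image of $\mathsf y$ to be a multiple of $p$. From $\vdash$ onwards, consecutive marks therefore belong to consecutive arcs of $\mathcal D$. These arcs form a match of $\alpha_0$. Conversely, a match of $\alpha_0$ yields a match of $\alpha_2$ with image $\mathtt c^{4p}$ for $\mathsf y$. $\square$

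### 6.3 Chains of Rank Three

A $2$-dial cannot simulate a large automaton, but it remembers which lever was used last. This suffices for one cell of a shift register.

**Lemma 12.** *There is an xregex $\alpha_3$ with one variable that has the following property. If an admissible class $\mathcal G$ contains all chains $S^k$ for some $S$ of rank three with at most six nodes, then $\mathrm{Eval}(\alpha_3,\mathcal G)$ is PSpace-hard.*

*Proof.* **Step 1: Computations as feedback.** Fix a deterministic linear bounded automaton with a PSpace-complete language and a non-accepting initial state. End each configuration with a special symbol, and encode symbols by bit blocks of a fixed length. The codes of configurations form a prefix-free set, and a computation step preserves their length.

Let $\mathit{Step}$ be the regular language over $\{0,1\}^2$ of the words whose first track encodes a configuration and whose second track encodes its successor. Let $\mathit{Last}$ be the subset in which the successor is accepting, and put $K=\mathit{Step}^*\,\mathit{Last}$.

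Let $u$ encode an initial configuration, with $N=|u|\ge2$. The automaton accepts if and only if there is a bit string $\beta_1\dots\beta_{N+T}$ with prefix $u$ such that

$$(\beta_1,\beta_{N+1})(\beta_2,\beta_{N+2})\cdots(\beta_T,\beta_{N+T})\in K. \tag{1}$$

Indeed, the concatenated configurations of an accepting run form such a string. Conversely, prefix-freeness forces the first factor from $\mathit{Step}$ in (1) to have first track $u$. Its second track $\beta_{N+1}\dots\beta_{2N}$ is then the successor of $u$, and the argument repeats.

**Step 2: The query.** Let $\gamma$ be a regular expression for

$$\{\mathtt c^{e_1}\#\cdots\mathtt c^{e_T}\# \;\mid\; (e_1\bmod3,\,e_1\bmod2)\cdots(e_T\bmod3,\,e_T\bmod2)\in K\},$$

and define

$$\alpha_3={\vdash}\;\mathsf x\{\gamma\}\,(\mathtt c\vee\#)^*\,\bigl(\diamond\,\mathsf x\,(\mathtt c\vee\#)^*\bigr)^*\;{\dashv}.$$

This query does not depend on $u$ or $S$.

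**Step 3: The database.** Put $p_0=2$ and $p_N=3$, and let $p_1,\dots,p_{N-1}$ be the first $N-1$ primes greater than three. Take $S^N$ with one additional arc entering its first copy and one leaving its last copy. This is a subgraph of $S^{N+2}$.

By Lemma 9, copy $i$ is a $2$-dial. Label it according to Lemma 10 with modulus $p_{i-1}p_i\geq 6$. We write residues as pairs modulo $(p_{i-1},p_i)$. The two levers are indexed by a bit $b$, both have mark $\#$, and

$$\lambda_b=(b,0),\qquad \mu_b=(0,b).$$

The arc entering copy $i$ has $\mu=(0,b^i_0)$, where $b^i_0=u[N+1-i]$. Its mark is $\vdash$ for $i=1$ and $\diamond$ otherwise. The last arc is labelled $\dashv$. The construction takes polynomial time.

**Step 4: Correctness.** A match passes through all copies, and it reads the image $\mathtt c^{e_1}\#\cdots\mathtt c^{e_T}\#$ of $\mathsf x$ on entering each of them. Let $b^i_1,\dots,b^i_T$ be the levers used for this in copy $i$. Lemma 10 gives

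$$e_t\equiv b^i_t\pmod{p_{i-1}},\qquad e_t\equiv b^i_{t-1}\pmod{p_i}. \tag{2}$$

Comparing copies $i$ and $i+1$ modulo $p_i$ yields $b^{i+1}_t=b^i_{t-1}$. For $\beta=u\,b^1_1\cdots b^1_T$, it follows by induction on $t$ that $b^i_t=\beta_{N+1+t-i}$. In particular,

$$e_t\bmod3=b^N_{t-1}=\beta_t,\qquad e_t\bmod2=b^1_t=\beta_{N+t}.$$

Since the image matches $\gamma$, the string $\beta$ satisfies (1).

Conversely, let $\beta$ have prefix $u$ and satisfy (1), and put $b^i_t=\beta_{N+1+t-i}$. The congruences (2) are then consistent. By the Chinese remainder theorem, they have solutions $e_t\ge4\max_i p_{i-1}p_i$. The resulting word matches $\gamma$, and by Lemma 10 it can be read on entering each copy. As the copies are strongly connected, the path can then continue to the next arc of the chain by a word from $\{\mathtt c,\#\}^*$. This gives a match. $\square$

Theorem 6 follows from Lemmas 3, 11 and 12.

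## 7 Conclusions and Open Problems

On admissible classes, the worst data-complexity of CXRPQs is determined by the shape of the data. In Case 1, variables may be used freely under stars, and the bounded-image semantics of [15] loses no answers once the bound is a suitable polynomial. In Case 2, the images can be chosen with small straight-line programs. Rank three is the exact point at which a series of components becomes PSpace-hard, unless NP = PSpace.

Several questions remain. Our lower bounds subdivide arcs, and a classification without closure under subdivision would have to be finer. For example, over a fixed alphabet there are only finitely many databases whose shape is an unsubdivided flower. We have also not determined the combined-complexity in Cases 1 and 2. Finally, the dependence on $n$ in Theorem 3 is optimal up to the constant in the exponent, but we do not know whether the factor $2^{O(k^2)}$ can be avoided over a fixed alphabet.
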